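# A Short Proof of the Oracle Property of SCAD on High Dimensions

Claude

*Autonomous unpublished manuscript*

Least squares with the smoothly clipped absolute deviation (SCAD) penalty has the oracle estimator as a local minimum with probability tending to 1, even when the covariates far outnumber the observations. Kim, Choi, and Oh proved this under a moment condition on the noise. In this article we give a short, self-contained proof. First, we collect all of the random quantities in one vector and control it through the Pythagorean theorem. Second, we read off local minimality by expanding a square. The proof uses no matrix inverse, no optimality theorem, and no quoted moment inequality. It gives a finite-sample bound and needs no growth condition on the number of nonzero coefficients. A few more lines give their theorem on the global minimum, without the bound on the largest eigenvalue.

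KEY WORDS: High dimension; Local minimum; Moment condition; Oracle property; Smoothly clipped absolute deviation penalty.

## 1. INTRODUCTION

Penalized least squares selects variables and estimates their coefficients in one step. The SCAD penalty of Fan and Li (2001) was designed to do this without shrinking the large coefficients. Its natural benchmark is the oracle estimator, the least squares fit on the relevant covariates alone.

The main theorem of Kim, Choi, and Oh (2008), hereafter KCO, says that the oracle estimator is asymptotically a local minimum of the SCAD criterion. The dimension may grow at a polynomial rate determined by the moments of the noise. Their proof appeals to second-order Karush–Kuhn–Tucker (KKT) conditions and then treats the relevant and irrelevant covariates by two separate matrix calculations, in the manner of Zhao and Yu (2006). Wang, Kim, and Li (2013) and Fan, Xue, and Zou (2014) obtained finite-sample bounds for sub-Gaussian noise, again with one event for each group of covariates. Global optimality was studied further by Fan and Lv (2011), Kim and Kwon (2012), and Zhang and Zhang (2012).

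In this article we show that neither matrix calculation is needed. Least squares splits the noise into two orthogonal pieces, the error of the fit and the residual, and neither is longer than the noise itself. This bounds all of the quantities of interest at once. The bound is crude for a typical noise vector. But it holds for *every* noise vector, and the quantities are linear, so it bounds the norms of their weight vectors. That is all a tail estimate requires.

Section 2 recalls the penalty, and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 concludes. The proofs are in the Appendixes, with the whole proof of the main theorem in Appendix A.

## 2. REVIEW OF SCAD

For a response $Y\in R^n$ and a nonrandom $n\times p$ design matrix $\mathbf X=(X^1,\ldots,X^p)$, the criterion is

$$
C(\beta)=\frac1{2n}\|Y-\mathbf X\beta\|^2+\sum_{j=1}^pJ_\lambda(|\beta_j|), \tag{1}
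$$

where $\|\cdot\|$ is the Euclidean norm. Given $\lambda>0$ and a fixed $a>2$, the SCAD penalty is

$$
J_\lambda(t)=\int_0^t\min\Big\{\lambda,\frac{(a\lambda-s)_+}{a-1}\Big\}\,ds,\qquad t\ge0.
$$

We use only that it is nonnegative, linear near 0, and constant far from 0:

$$
J_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad J_\lambda(t)=\frac{(a+1)\lambda^2}{2}\quad(t\ge a\lambda). \tag{2}
$$

## 3. THE ORACLE PROPERTY

Let $Y=\mathbf X\beta^*+\epsilon$, where $\epsilon_1,\ldots,\epsilon_n$ are iid from a fixed distribution with mean 0 and variance $\sigma^2$. Number the covariates so that $\beta_j^*\neq0$ exactly when $j\le q$. Write $\mathbf X^{(1)}=(X^1,\ldots,X^q)$ and $b=\min_{j\le q}|\beta_j^*|$. The oracle estimator $\hat\beta^o$ minimizes $\|Y-\mathbf X\beta\|$ subject to $\beta_j=0$ for all $j>q$. The design, $\beta^*$, $p$, $q$, and $\lambda$ may all depend on $n$.

### 3.1 The Oracle Estimator as a Local Minimum

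KCO work under four conditions, in which $M_1,M_2,M_3>0$ and $0<c_1<c_2\le1$ are constants:

A1. $\|X^j\|^2\le nM_1$ for every $j\le p$.

A2. $\|\mathbf X^{(1)}\alpha\|^2\ge nM_2\|\alpha\|^2$ for every $\alpha\in R^q$.

A3. $q=O(n^{c_1})$.

A4. $b\ge M_3n^{-(1-c_2)/2}$.

When $\mu=\mathrm E\epsilon_1^{2k}$ is finite for a positive integer $k$, they choose the regularization parameter so that

$$
\lambda=o\big(n^{-(1-(c_2-c_1))/2}\big)\qquad\text{and}\qquad \frac{p}{(\lambda\sqrt n)^{2k}}\to0. \tag{3}
$$

Put

$$
K=M_1+\frac1{M_2}\qquad\text{and}\qquad \pi_n(t)=e\,(2k)!\,\mu K^k\,\frac{p}{(t\sqrt n)^{2k}} .
$$

Part (b) of the following result is Theorem 1 of KCO.

**Theorem 1.** Suppose that A1 and A2 hold and that $\mu<\infty$.

(a) If $b\ge(a+2)\lambda$, then with probability at least $1-\pi_n(\lambda)$, $\hat\beta^o$ is the unique minimizer of $C$ on the cube $\{\beta:\|\beta-\hat\beta^o\|_\infty\le\lambda\}$.

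(b) In particular, under A1–A4 and (3),
$$\Pr(\hat\beta^o\text{ is a local minimum of }C)\to1 .$$

Gaussian noise permits a much larger dimension.

**Theorem 2.** Suppose that A1 and A2 hold and that the noise is Gaussian. Then Theorem 1(a) holds with $\pi_n(\lambda)$ replaced by $2p\exp\{-n\lambda^2/(2K\sigma^2)\}$. In particular, $\hat\beta^o$ is a local minimum with probability tending to 1 if A4 holds, $p=O(\exp(n^{c_3}))$, and $\lambda\asymp n^{-(1-c_4)/2}$, where $0<c_3<c_4<c_2$.

*Remark.* Theorem 2 of KCO is printed with $p=O(\exp(c_3n))$ and $\lambda=O(n^{-(1-c_4)/2})$. We take these to be misprints for the foregoing rates, which are those of Zhao and Yu (2006). Appendix B shows that the statement fails under the literal reading of either one.

### 3.2 The Oracle Estimator as the Global Minimum

For the global minimum we add one condition:

A5. There is a constant $\rho\in(0,1]$ such that $\|\mathbf Xd\|^2\ge n\rho\|d\|^2$ for every $d\in R^p$.

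Requiring $\rho\le1$ loses nothing, because $\rho$ can always be decreased. The corresponding condition of KCO also bounds the largest eigenvalue of $\mathbf X'\mathbf X/n$, so the next result contains their Theorem 3.

**Theorem 3.** Suppose that A1, A2, and A5 hold and that $\mu<\infty$. If
$$b\ge\Big(a+1+\sqrt{(a+1)/\rho}\Big)\lambda,$$
then $\hat\beta^o$ is the unique global minimizer of $C$ with probability at least $1-\pi_n(\rho\lambda/2)$. In particular, under A1–A5 and (3), this happens with probability tending to 1.

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 lists the steps of the original proof of Theorem 1 and what replaces them.

*Table 1. Two proofs of Theorem 1*

| Task | KCO | Appendix A |
|---|---|---|
| Relevant covariates | Closed form of $\hat\beta^o$, then the Gram matrix of its weights | Inequality (A.1) |
| Irrelevant covariates | Closed form of the scores, then a second Gram matrix and the eigenvalues of a projection | The same inequality |
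| Moments of weighted sums | Used without proof | Proved in one display |
| Tail estimates | Two events at two scales, using A3 | One event, without A3 |
| Local minimality | Piecewise derivative and second-order KKT sufficiency | Expansion of a square |

The step that we have not seen in earlier proofs is the treatment of all $p$ coordinates by the single deterministic inequality (A.1). The other ingredients have precedents.

- Bounding both groups of coordinates at the scale $\lambda$ follows Wang et al. (2013, lemma 3.1) and Fan et al. (2014, remark 2).
- Comparing values of the criterion directly is a familiar device. Fan et al. (2014) do so for a convex surrogate, and Shin and Park (2026) do so for SCAD in fixed dimension.
- Apart from its constant, the moment bound (A.2) is classical (Whittle 1960). Multinomial expansion is a standard way to prove such bounds (see, e.g., Hsu 2020), and dominating the moment by a product is in the spirit of Latała (1997).

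The shortest earlier proof that we can assemble from these sources takes the two matrix calculations, Whittle's inequality, and the direct comparison. Appendix A removes both calculations, merges the two events, and needs no outside result.

For Theorem 3, KCO use two additional projections and a partition of the coordinates into four sets. We add up $p$ scalar inequalities instead. Related eigenvalue criteria for global optimality were given by Fan and Lv (2011) and Kim and Kwon (2012), and we claim no priority for the coordinatewise comparison.

## 5. CONCLUDING REMARKS

All three theorems follow from a bound on one vector $w$, defined in Appendix A, and one identity for the criterion. Some bound of this kind must appear in any proof, because $\hat\beta^o$ cannot be a local minimum unless $|w_j|\le\lambda$ for all $j>q$ (see Appendix B).

Condition A3 is never used, and A4 serves only to ensure that $\lambda/b\to0$. The argument does rely on the linearity of least squares, so it does not apply as it stands to generalized linear models.

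## APPENDIX A: PROOF OF THEOREM 1

*Step 1: One vector.* Let $u=\hat\beta^o-\beta^*$ and $r=Y-\mathbf X\hat\beta^o$, and define

$$w=u+\mathbf X'r/n .$$

The normal equations give $(X^j)'r=0$ for $j\le q$, and $u_j=0$ for $j>q$. Thus $w_j=u_j$ for $j\le q$, $w_j=(X^j)'r/n$ for $j>q$, and $\epsilon=\mathbf Xu+r$ is an orthogonal decomposition. By A1, A2, and the Cauchy–Schwarz inequality,

$$
|w_j|\le\frac{\|\mathbf Xu\|}{\sqrt{nM_2}}+\sqrt{\frac{M_1}{n}}\,\|r\|\le\sqrt{\frac Kn}\,\|\epsilon\|\qquad\text{for all }j\le p. \tag{A.1}
$$

Now $(u_1,\ldots,u_q)$ and $r$ are the coefficients and the residual in the regression of $\epsilon$ on $\mathbf X^{(1)}$, so they are linear in $\epsilon$. Hence $w_j=h_j'\epsilon$ for a nonrandom $h_j\in R^n$. Inequality (A.1) holds for every $\epsilon\in R^n$, and taking $\epsilon=h_j$ gives $\|h_j\|^2\le K/n$.

*Step 2: One tail bound.* For every $v\in R^n$,

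$$
\mathrm E(v'\epsilon)^{2k}\le e\,(2k)!\,\mu\,\|v\|^{2k}. \tag{A.2}
$$

To see this, rescale so that $\|v\|=\mu=1$ (the claim is trivial if either is 0). Then $|v_i|\le1$, $\mathrm E\epsilon_i=0$, and $|\mathrm E\epsilon_i^m|\le1$ for $m\le2k$ by Jensen's inequality. The multinomial theorem and independence give

$$
\frac{\mathrm E(v'\epsilon)^{2k}}{(2k)!}
=\sum_{m_1+\cdots+m_n=2k}\ \prod_{i=1}^n\frac{v_i^{m_i}\,\mathrm E\epsilon_i^{m_i}}{m_i!}
\le\prod_{i=1}^n\Big(1+\sum_{m=2}^{2k}\frac{|v_i|^m}{m!}\Big)
\le\prod_{i=1}^n(1+v_i^2)\le e .
$$

By Markov's inequality and (A.2) with $v=h_j$, for every $t>0$,

$$
\Pr(\|w\|_\infty\ge t)\le t^{-2k}\sum_{j=1}^p\mathrm Ew_j^{2k}\le\pi_n(t). \tag{A.3}
$$

*Step 3: One identity.* For every $d\in R^p$, expanding $\|r-\mathbf Xd\|^2$ yields

$$
C(\hat\beta^o+d)-C(\hat\beta^o)=\frac{\|\mathbf Xd\|^2}{2n}
+\sum_{j\le q}\Big[J_\lambda(|\hat\beta_j^o+d_j|)-J_\lambda(|\hat\beta_j^o|)\Big]
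+\sum_{j>q}\Big[J_\lambda(|d_j|)-w_jd_j\Big]. \tag{A.4}
$$

Suppose that $\|w\|_\infty<\lambda$ and $0<\|d\|_\infty\le\lambda$. For $j\le q$, both $|\hat\beta_j^o|$ and $|\hat\beta_j^o+d_j|$ exceed $b-2\lambda\ge a\lambda$. By (2), the right side of (A.4) therefore equals

$$
\frac{\|\mathbf Xd\|^2}{2n}+\sum_{j>q}\big(\lambda|d_j|-w_jd_j\big).
$$

Every term is nonnegative. The sum is positive if $d_j\ne0$ for some $j>q$, and otherwise the first term is positive by A2. Together with (A.3), this proves (a).

Under A4 and (3), $\lambda/b=o(n^{-c_1/2})\to0$ and $\pi_n(\lambda)\to0$. So (a) applies for all large $n$ and gives (b). ∎

## APPENDIX B: PROOF OF THEOREM 2

By Step 1, each $w_j$ is centered Gaussian with variance at most $K\sigma^2/n$. Hence

$$\Pr(\|w\|_\infty\ge\lambda)\le2p\exp\{-n\lambda^2/(2K\sigma^2)\},$$

and Step 3 applies unchanged. At the stated rates, $n\lambda^2\asymp n^{c_4}$ and $\log p=O(n^{c_3})$, so this bound tends to 0. Also, $\lambda/b=O(n^{(c_4-c_2)/2})\to0$. ∎

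We now justify the remark after Theorem 2. Suppose that $|w_j|>\lambda$ for some $j>q$. Take $d_j=t\,\mathrm{sign}(w_j)$ with $0<t\le\lambda$, and set the other coordinates of $d$ to 0. Then (A.4) equals $t^2\|X^j\|^2/(2n)-t(|w_j|-\lambda)$, which is negative for small $t$. So $\hat\beta^o$ is not a local minimum.

Let $q=1$, $\beta_1^*=1$, $X^1=\sqrt n\,(0,\ldots,0,1)'$, and $m=\lfloor c_3n\rfloor<n$. As the other columns, take the $2^m$ vectors whose first $m$ entries are $\pm\sqrt{n/m}$ and whose remaining entries are 0. Then A1–A4 hold and $p=O(\exp(c_3n))$, but

$$
\max_{j>1}|w_j|=\frac1{\sqrt{nm}}\sum_{i=1}^m|\epsilon_i|\to\sqrt{c_3}\,\mathrm E|\epsilon_1|>0
$$

in probability. Thus for every sequence $\lambda\to0$, the probability that $\hat\beta^o$ is a local minimum tends to 0.

An upper bound on $\lambda$ alone does not suffice either. Keep just one of the $2^m$ columns and take $\lambda=1/n$. Then $w_2\sim N(0,\sigma^2/n)$, so $\Pr(|w_2|>\lambda)\to1$.

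## APPENDIX C: PROOF OF THEOREM 3

By (A.3), the event $\|w\|_\infty<\rho\lambda/2$ has probability at least $1-\pi_n(\rho\lambda/2)$. We work on this event. Let $g_j$ denote the $j$th bracket in (A.4). By A5,

$$
C(\hat\beta^o+d)-C(\hat\beta^o)\ge\sum_{j=1}^p\Big(\frac\rho2d_j^2+g_j\Big).
$$

The $j$th term vanishes when $d_j=0$. We show that it is positive when $d_j\neq0$, which is clear unless $g_j<0$.

If $j\le q$, then $|\hat\beta_j^o|>b-\lambda\ge a\lambda$. So $g_j<0$ forces $|\hat\beta_j^o+d_j|<a\lambda$, and hence $|d_j|>b-(a+1)\lambda\ge\lambda\sqrt{(a+1)/\rho}$. Then $\rho d_j^2/2>(a+1)\lambda^2/2\ge-g_j$.

If $j>q$, then $g_j<0$ forces $|d_j|>\lambda$, by (2). Then $\rho d_j^2/2>\rho\lambda|d_j|/2\ge w_jd_j\ge-g_j$.

Thus $C(\hat\beta^o+d)>C(\hat\beta^o)$ for every $d\ne0$. Finally, A4 and (3) give $\lambda/b\to0$ and $\pi_n(\rho\lambda/2)\to0$. ∎

## REFERENCES

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

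Fan, J., and Lv, J. (2011), "Nonconcave Penalized Likelihood With NP-Dimensionality," *IEEE Transactions on Information Theory*, 57, 5467–5484.

Fan, J., Xue, L., and Zou, H. (2014), "Strong Oracle Optimality of Folded Concave Penalized Estimation," *The Annals of Statistics*, 42, 819–849.

Hsu, D. (2020), "Moment Bound for Sums of Random Variables," lecture notes for COMS 4995-1, Columbia University.

Kim, Y., Choi, H., and Oh, H.-S. (2008), "Smoothly Clipped Absolute Deviation on High Dimensions," *Journal of the American Statistical Association*, 103, 1665–1673.

Kim, Y., and Kwon, S. (2012), "Global Optimality of Nonconvex Penalized Estimators," *Biometrika*, 99, 315–325.

Latała, R. (1997), "Estimation of Moments of Sums of Independent Real Random Variables," *The Annals of Probability*, 25, 1502–1513.

Shin, W., and Park, S. (2026), "Sparse Regression Distilled From a Single Robust Fit," arXiv:2609.23937.

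Wang, L., Kim, Y., and Li, R. (2013), "Calibrating Nonconvex Penalized Regression in Ultra-High Dimension," *The Annals of Statistics*, 41, 2505–2536.

Whittle, P. (1960), "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications*, 5, 302–305.

Zhang, C.-H., and Zhang, T. (2012), "A General Theory of Concave Regularization for High-Dimensional Sparse Estimation Problems," *Statistical Science*, 27, 576–593.

Zhao, P., and Yu, B. (2006), "On Model Selection Consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.
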